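# Graph-structured Sparse Recovery on Random Walk Supports from $s+\Theta(s/\log s)$ Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Chen and Ying (2019) compare graph-structured recovery algorithms on signals supported on the first $s$ vertices visited by a random walk on a grid. We determine how many Gaussian observations these signals require. A polynomial-time algorithm recovers them from $s+O(s/\log s)$ observations. Under noise, its error has the same order as that of least squares with the support revealed. For arbitrary signal values, no estimator attains this accuracy with $s+o(s/\log s)$ observations. Every convex regularizer needs $(2-o(1))s$ observations, even without noise. The algorithm applies to any support family $\mathbb M$ over which linear functions can be maximized, and it replaces the usual bound $O(s+\log|\mathbb M|)$ by $s+O(\log|\mathbb M|)$.

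## 1. Introduction

In structured sparse regression one estimates $x^*\in\mathbb R^p$ from

$$
y=Ax^*+\epsilon,\qquad \operatorname{supp}(x^*)\subseteq S\in\mathbb M,\qquad |S|=s, \tag{1}
$$

where $A$ has $m$ rows and $\mathbb M$ is a known family of supports. For Gaussian $A$, projected methods succeed with $m=O(s+\log|\mathbb M|)$ (Baraniuk et al., 2010). Hegde et al. (2015) obtained efficient algorithms of this kind for connected subgraphs, and Barik et al. (2017) gave corresponding lower bounds. Zhou et al. (2019) introduced a stochastic variant, GraphStoIHT. In their main simulation, $S$ is traced by a random walk on a grid, and GraphStoIHT needs fewer observations than its competitors.

This raises a question that those bounds cannot answer: **how few observations can an efficient algorithm use on the random walk benchmark?** At least $s$ are needed even when $S$ is known. Analyses based on restricted isometry or restricted strong convexity need at least $2s$, because they make $A$ injective on the union of two disjoint supports.

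There is reason to hope for a smaller number. The range of an $n$-step planar walk has about $\pi n/\log n$ vertices, but its entropy is only of order $n/\log^2 n$ (Benjamini et al., 2010). The support is therefore much cheaper to describe than the values on it. The difficulty is to exploit this efficiently when the least squares problem on $S$ is nearly square.

Leading coefficient one is known in other settings. Unrestricted decoders attain it for i.i.d. signals (Wu and Verdú, 2012), and message passing attains it with specially designed matrices (Donoho, Javanmard and Montanari, 2013). The closest result is that of Donoho, Johnstone and Montanari (2013): message passing with James–Stein shrinkage approaches $m=s$ for block-sparse signals as the block length grows. That result concerns a known partition into blocks, in the limit where $s/p$ and $m/p$ are fixed. A random walk has $s/p\to0$ and holes at many scales. Our guarantee is non-asymptotic and allows any overlapping family of supports.

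Our contributions are the following.

- We give an algorithm, MeetHTP, that converges linearly from $s+O(\log|\mathbb M|)$ observations. For correlated Gaussian designs with known covariance, the conditioning affects only the second term.
- For random walk supports we implement it in polynomial time with $m=s+O(s/\log s)$. We prove that the second-order term is necessary for accuracy of the same order as with a known support.
- We prove that every convex regularizer fails on the benchmark when $m\le(2-\varepsilon)s$.

**Outline.** Section 2 gives the definitions and assumptions, and Section 3 describes the algorithm. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. The proofs are in Appendix A.

## 2. Preliminary

**Notation.** The vector $w_U$ agrees with $w$ on $U$ and vanishes elsewhere, and $w(U)=\sum_{i\in U}w_i$. We write $\|x\|$ for the Euclidean norm and $\|x\|_\Sigma^2=x^\top\Sigma x$. The letters $c,C$ denote positive absolute constants that may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one as $s\to\infty$.

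**Definition 1 (Random walk support, after Zhou et al., 2019).** Run a simple random walk from the center of an $N\times N$ grid, and let $S$ be the first $s$ distinct vertices it visits. We take $p=N^2$, where $N$ is a power of two and $\sqrt s\log s\le N\le s^{10}$. The *benchmark signal* has independent $\mathcal N(0,1)$ entries on $S$.

**Definition 2 (Quadtree model).** A dyadic square is *mixed* for $T$ if it meets both $T$ and its complement. Let $\operatorname{mix}(T)$ be the number of mixed squares, and let $\mathbb Q_L=\{T:\operatorname{mix}(T)\le L\}$.

A set is determined by a depth-first listing that labels the root and each child of a mixed square as full, empty or mixed. Hence

$$
|\mathbb Q_L|\le 3^{4L+1}. \tag{2}
$$

**Assumption 1 (Signed projection).** For any $w\in\mathbb R^p$ we can compute a set $\mathrm P(w)\in\arg\max_{U\in\mathbb M}w(U)$.

If all members of $\mathbb M$ have the same size, this is the usual exact model projection: shift the weights to make them nonnegative and project their square roots. We do not close $\mathbb M$ under subsets, although $x^*$ may vanish on part of $S$.

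**Assumption 2 (Design).** The rows of $A$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $A$. The matrix $\Sigma$ is known. The columns are scaled so that $(\Sigma^{-1})_{ii}=1$, and $\alpha I\preceq\Sigma\preceq\beta I$ with $\alpha>0$.

The scaling implies $\alpha\le1\le\beta$. In all statements about random walks, $\Sigma=I$, $\alpha=\beta=1$, and the signal is independent of $(A,\epsilon)$.

## 3. Algorithm: MeetHTP

> **Algorithm 1: MeetHTP**
>
> **Input:** $A,y,\Sigma,\beta,\mathrm P$. **Initialize:** $T=\emptyset$.
>
> For $t=0,1,2,\ldots$:
>
> 1. Let $x^t$ minimize $\|y-Ax\|$ over $\operatorname{supp}(x)\subseteq T$. Put $r=y-Ax^t$ and $d=m-|T|$. If $r=0$ or $d\le0$, return $x^t$.
> 2. Compute
> $$z=x^t+\frac{\Sigma^{-1}A^\top r}{d},\qquad \hat\tau=\frac{\|r\|}{d},\qquad w_i=\beta\Big(\frac{z_i^2}{\hat\tau^2}-1\Big)-0.1 .$$
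> 3. Generate $U_0=\mathrm P(w)$ and $U_{j+1}=\mathrm P(w_{U_j})$, with values $v_j=w(U_j\cap U_{j+1})$. At the first $j\ge0$ such that $v_{j+1}-v_j\le v_j-v_0+1$, set $T=U_j\cap U_{j+1}$.

The algorithm differs from hard thresholding pursuit (Foucart, 2011) in two ways.

1) The step size is $1/(m-|T|)$ rather than $1/m$. This is the degrees-of-freedom correction used in debiasing the Lasso (Javanmard and Montanari, 2014). It gives $z-x^*$ nearly the same variance inside and outside $T$.

2) The next support is the intersection of two projections. For a single projection, comparison with $S$ only bounds the number of false coordinates by slightly more than the number of missed ones. That could use up all $m-s$ spare observations. Intersecting brings the ratio down to $3/4$.

**Time complexity analysis.** An iteration uses one least squares solve, one gradient and, by Theorem 1 below, at most $\log_2m+3$ projections.

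For $\mathbb Q_L$, a projection is a dynamic program of the dyadic CART type (Donoho, 1997). Let $F(Q,j)$ be the largest weight of a subset of the square $Q$ having at most $j$ mixed squares within $Q$. If $Q_1,\dots,Q_4$ are the children of $Q$, then

$$
F(Q,j)=\max\Big\{0,\ w(Q),\ \max_{j_1+\dots+j_4\le j-1}\sum_{i=1}^4F(Q_i,j_i)\Big\}.
$$

Merging tables in pairs costs $O(\min(a,L)^2)$ at a square of area $a$. Summing over all squares gives $O(pL)$ operations.

## 4. Convergence Analysis of MeetHTP

Fix $x^*$ and $S$ as in (1), and fix $\delta\in(0,1)$. Put

$$
k=m-s,\qquad K=\frac{\beta^2}{\alpha}\log\frac{3|\mathbb M|}{\delta}.
$$

We measure a support $T$ with $|T|<m$ by its *effective noise level*

$$
\tau_T^2=\frac{\sigma^2+\min_{\operatorname{supp}(x)\subseteq T}\|x-x^*\|_\Sigma^2}{m-|T|}.
$$

Call $T$ *admissible* if $m-|T|\ge k/2$ and $T$ is empty or an intersection of two members of $\mathbb M$. A *test set* is any of

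$$
S\setminus(U\cap U'),\qquad (U\cap U')\setminus S,\qquad S\cap(U\triangle U'),\qquad\text{with } U,U'\in\mathbb M.
$$

The first lemma shows that the scores measure signal energy uniformly over these sets. This lets every iteration reuse the same data.

**Lemma 1.** There are absolute constants $C_0,C_1\ge1$ such that, under Assumption 2 and $k\ge C_0K$, the following holds with probability at least $1-\delta$. For every admissible $T$ with $\tau_T>0$ and every test set $D$, the scores computed from $T$ satisfy

$$
\Big|w(D)-\frac{\beta\|x^*_D\|^2}{\tau_T^2}+0.1|D|\Big|\le0.005\Big(\frac{\beta\|x^*_D\|^2}{\tau_T^2}+|D|\Big)+C_1K, \tag{3}
$$

and the least squares fit $\hat x$ on $T$ satisfies

$$
\|\hat x-x^*\|_\Sigma^2\le\Big[m-|T|+\big(1+C\sqrt{K/k}\big)\big(\sqrt{|T|}+C\sqrt K\big)^2\Big]\tau_T^2-\sigma^2. \tag{4}
$$

The second lemma is deterministic.

**Lemma 2.** Suppose Step 3 returns $T'=U_j\cap U_{j+1}$. For every $S\in\mathbb M$,

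$$
w(S\setminus T')\le w(T'\setminus S), \tag{5}
$$

$$
w(S\setminus T')+w\big(S\cap(U_j\triangle U_{j+1})\big)\le3\,w(T'\setminus S)+1. \tag{6}
$$

Together they show that the effective noise level contracts at a fixed rate, even when $m/s$ is close to one.

**Theorem 1.** Under Assumptions 1 and 2, suppose that

$$
m\ge s+C_0K
$$

for a sufficiently large absolute constant $C_0$. With probability at least $1-\delta$, each iteration uses at most $\log_2m+3$ projections, and every iterate satisfies

$$
\|x^t-x^*\|_\Sigma^2\le2^{1-t}\|x^*\|_\Sigma^2+\Big(1+C\sqrt{\tfrac{K}{m-s}}\Big)\frac{\sigma^2(\sqrt s+C\sqrt K)^2}{m-s}. \tag{7}
$$

If $\sigma=0$, the algorithm has returned $x^*$ exactly once $2^t>\|x^*\|_\Sigma^2/(\alpha x_{\min}^2)$, where $x_{\min}$ is the smallest nonzero magnitude in $x^*$.

For comparison, least squares with $S$ revealed has expected squared error $\sigma^2s/(m-s-1)$. We call this the *oracle error*. Theorem 1 matches it up to a factor $1+o(1)$ when $K=o(\min\{s,m-s\})$. The guarantee is for each fixed signal, which is unavoidable below $2s$ when $\mathbb M$ contains two disjoint supports of size $s$.

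**Random walk supports.** The grid has exponentially many connected $s$-sets, so Theorem 1 gains nothing for that family. However, the walk almost always lies in a much smaller one.

**Lemma 3.** A random walk support satisfies $\operatorname{mix}(S)\le Cs/\log s$ w.h.p.

Combining this with (2) and Theorem 1, with $\delta=1/s$, gives the following.

**Corollary 1.** Let $S$ be a random walk support and let $x^*$ have arbitrary values on $S$. Run MeetHTP with $\mathbb Q_L$, where $L$ is the bound in Lemma 3. If $m\ge s+Cs/\log s$, then w.h.p. each iteration takes polynomial time and

$$
\|x^t-x^*\|^2\le2^{1-t}\|x^*\|^2+C\,\frac{\sigma^2s}{m-s}.
$$

The last constant is $1+o(1)$ if $(m-s)\log s/s\to\infty$. Without noise, the benchmark signal is recovered exactly in $O(\log s)$ iterations w.h.p.

The final claim holds because $\|x^*\|^2\le2s$ and $x_{\min}\ge s^{-2}$ w.h.p.

## 5. Lower Bounds for Random Walk Supports

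Exact recovery of the benchmark signal is impossible for $m<s$. Corollary 1 therefore places its polynomial-time threshold at $m/s=1$. The next result shows that the second-order term is also necessary for stable recovery.

**Theorem 2.** Let $\sigma>0$, $1\le k\le cs/\log s$ and $m\le s+k$. One can assign random values to a random walk support so that every estimator satisfies, w.h.p.,

$$
\|\hat x-x^*\|^2\ge c\,\sigma^2\log s\cdot\exp\Big(\frac{cs}{k\log s}\Big).
$$

With $\lambda=s/(k\log s)$, this is $ce^{c\lambda}/\lambda$ times $\sigma^2s/k$. The ratio to the oracle error thus diverges whenever $k=o(s/\log s)$.

We next consider convex methods, such as the structured norms of Obozinski and Bach (2012). Traonmilin et al. (2021) study which convex regularizer is best for a given model. On this benchmark, all of them lose at least a factor of two.

**Theorem 3.** Fix $\varepsilon>0$, let $x^*$ be the benchmark signal, and let $m\le(2-\varepsilon)s$. Let $\Omega:\mathbb R^p\to\mathbb R$ be any convex function, which may depend on the law of $x^*$. Then w.h.p. $x^*$ is not the unique minimizer of $\Omega(x)$ subject to $Ax=Ax^*$.

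The same factor is known for the group Lasso with long blocks (Donoho, Johnstone and Montanari, 2013). Celentano and Montanari (2022) prove barriers for convex penalties under i.i.d. priors. Table 1 summarizes the comparison.

**Table 1.** Number of observations for random walk supports.

| Method | Observations |
|---|---|
| Head and tail projection analyses | $O(s)$, with hypotheses that force $m\ge2s$ |
| Any convex regularizer | at least $(2-o(1))s$ |
| MeetHTP | $s+O(s/\log s)$ |
| Any estimator with oracle-order error for arbitrary values | $s+\Omega(s/\log s)$ |

## 6. Conclusion and Future Work

Oracle-order recovery on planar random walk supports takes $s+\Theta(s/\log s)$ observations, and an efficient algorithm attains this number. Our proof needs a Gaussian design with known covariance and an exact signed projection. Removing either requirement is open. The values used in Theorem 2 have two different scales, so we have not determined the second-order term when the values are exactly i.i.d. Gaussian.

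## References

- Amelunxen, D., Lotz, M., McCoy, M. and Tropp, J. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.
- Baraniuk, R., Cevher, V., Duarte, M. and Hegde, C. Model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2010.
- Barik, A., Honorio, J. and Tawarmalani, M. Information theoretic limits for linear prediction with graph-structured sparsity. arXiv:1701.07895, 2017.
- Benjamini, I., Kozma, G., Yadin, A. and Yehudayoff, A. Entropy of random walk range. *Ann. Inst. H. Poincaré Probab. Statist.*, 2010.
- Celentano, M. and Montanari, A. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.
- Donoho, D. CART and best-ortho-basis: a connection. *Ann. Statist.*, 1997.
- Donoho, D., Javanmard, A. and Montanari, A. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inf. Theory*, 2013.
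- Donoho, D., Johnstone, I. and Montanari, A. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory*, 2013.
- Dvoretzky, A. and Erdős, P. Some problems on random walk in space. *Second Berkeley Symposium*, 1951.
- Foucart, S. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.*, 2011.
- Hegde, C., Indyk, P. and Schmidt, L. A nearly-linear time framework for graph-structured sparsity. *ICML*, 2015.
- Javanmard, A. and Montanari, A. Hypothesis testing in high-dimensional regression under the Gaussian random design model. *IEEE Trans. Inf. Theory*, 2014.
- Lawler, G. and Limic, V. *Random Walk: A Modern Introduction*. Cambridge, 2010.
- Le Gall, J.-F. Propriétés d'intersection des marches aléatoires I. *Comm. Math. Phys.*, 1986.
- Muirhead, R. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
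- Obozinski, G. and Bach, F. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.
- Spitzer, F. *Principles of Random Walk*, second edition. Springer, 1976.
- Traonmilin, Y., Gribonval, R. and Vaiter, S. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.
- Wu, Y. and Verdú, S. Optimal phase transitions in compressed sensing. *IEEE Trans. Inf. Theory*, 2012.
- Zhou, B., Chen, F. and Ying, Y. Stochastic iterative hard thresholding for graph-structured sparsity optimization. *ICML*, 2019.

## Appendix A. Proofs

We use Gaussian concentration, the standard bounds on extreme singular values of Gaussian matrices, and the following fact (Muirhead, 1982, Theorem 3.2.11).

**(W)** Let $W$ be an $a\times a$ Wishart matrix with $m\ge a$ degrees of freedom and identity scale. Let $Z$ be a fixed $a\times b$ matrix of rank $b$. Then $(Z^\top W^{-1}Z)^{-1}$ is Wishart with $m-a+b$ degrees of freedom and scale $(Z^\top Z)^{-1}$.

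### A.1 Proof of Lemma 1

Fix $T$, and write $d=m-|T|$ and $\tau=\tau_T$. The matrix $G=A\Sigma^{-1/2}$ has independent standard Gaussian entries. Let $\Pi$ be the orthogonal projection onto $V=\Sigma^{1/2}\mathbb R^T$, and put

$$
\xi=(I-\Pi)\Sigma^{1/2}x^*,\qquad \nu^2=\|\xi\|^2+\sigma^2=d\tau^2,\qquad \omega=G\xi+\epsilon.
$$

Then $\omega\sim\mathcal N(0,\nu^2I)$ is independent of $G\Pi$. Least squares gives

$$
\Sigma^{1/2}(\hat x-x^*)=e-\xi,\qquad e=(G\Pi)^+\omega\in V. \tag{8}
$$

The residual $r$ is the projection of $\omega$ onto $(GV)^\perp$. Hence $\chi=\|r\|/\nu$ satisfies $\chi^2\sim\chi^2_d$, and $\hat\tau=\tau\chi/\sqrt d$.

*The component in $V$.* Given $G\Pi$, the vector $e$ is Gaussian with covariance $\nu^2W^{-1}$, where $W$ is the Gram matrix of $G$ on $V$. Its unconditional law is rotation invariant in $V$. By (W) with $b=1$, the variable $\|e\|^2/\nu^2$ is a ratio of independent $\chi^2_{|T|}$ and $\chi^2_{d+1}$ variables. Using auxiliary randomness, we may therefore write

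$$
e=\nu g_V/\chi',
$$

where $g_V$ is standard Gaussian in $V$ and $\chi'^2\sim\chi^2_{d+1}$.

*The component in $V^\perp$.* Given $(G\Pi,\omega)$, the rows of $G(I-\Pi)$ are independent Gaussians with means $\omega_j\xi/\nu^2$ and covariance $I-\Pi-\xi\xi^\top/\nu^2$. Since $\Pi G^\top r=0$ and $\langle r,\omega\rangle=\|r\|^2$,

$$
G^\top r=\chi^2\xi+\|r\|g',
$$

where $g'$ is a centered Gaussian with that covariance, independent of $(G\Pi,\omega)$. Take an independent $\gamma\sim\mathcal N(0,1)$. Then $g=g_V+g'+\gamma\xi/\nu$ is standard Gaussian in $\mathbb R^p$. Adding $G^\top r/d$ to (8) gives

$$
\Sigma^{1/2}(z-x^*)=\hat\tau g+\Big(\frac{\nu}{\chi'}-\hat\tau\Big)\Pi g+\Big(\frac{\chi^2-\chi\gamma}{d}-1\Big)\xi. \tag{9}
$$

*Uniform bounds.* Let $h=\log(3|\mathbb M|/\delta)$ and $\mu=|D|+\|x_D^*\|^2/\tau^2$. The two functions

$$
g\mapsto\|(x^*/\tau+\Sigma^{-1/2}g)_D\|,\qquad g\mapsto\|(\Sigma^{-1/2}\Pi g)_D\|
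$$

are $\alpha^{-1/2}$-Lipschitz. Because $(\Sigma^{-1})_{ii}=1$, the first has second moment $\mu$ and the second has second moment at most $|D|$.

There are at most $6|\mathbb M|^4$ pairs $(T,D)$. By concentration and a union bound, with probability at least $1-\delta$ all of them satisfy

$$
|\chi-\sqrt d|+|\chi'-\sqrt d|+|\gamma|\le C\sqrt h,\qquad \|g_V\|\le\sqrt{|T|}+C\sqrt h,
$$

$$
\Big|\|(x^*/\tau+\Sigma^{-1/2}g)_D\|-\sqrt\mu\Big|\le C\sqrt{h/\alpha},\qquad
\|(\Sigma^{-1/2}\Pi g)_D\|\le\sqrt{|D|}+C\sqrt{h/\alpha}.
$$

Since $d\ge k/2$, both $\hat\tau/\tau$ and $\nu/(\chi'\tau)$ are $1+O(\sqrt{h/k})$. The last term of (9) has norm at most $C\sqrt{h/d}\,\nu=C\sqrt h\,\tau$. The triangle inequality now gives

$$
\big|\|z_D\|/\hat\tau-\sqrt\mu\big|\le\rho\sqrt\mu+B,\qquad \rho=C\sqrt{h/k},\quad B=C\sqrt{h/\alpha}.
$$

Put $\eta=1/(200\beta)$. For large $C_0$ we have $3\rho\le\eta/2$, so

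$$
\big|\|z_D\|^2/\hat\tau^2-\mu\big|\le3\rho\mu+4B\sqrt\mu+B^2\le\eta\mu+9B^2/\eta.
$$

Multiplying by $\beta\ge1$ proves (3), with $C_1$ independent of $C_0$.

Finally, (8) gives $\|\hat x-x^*\|_\Sigma^2=\|\xi\|^2+\|e\|^2$, where $\|\xi\|^2=d\tau^2-\sigma^2$. The bounds on $\chi'$ and $g_V$, together with $h\le K$, prove (4). ∎

### A.2 Proof of Lemma 2

The optimality of $U_1$ and $U_0$ gives $v_0\ge w(U_0)\ge w(S)$. The optimality of $U_{i+2}$ gives $v_{i+1}\ge w(U_{i+1}\cap U_i)=v_i$. Thus $w(T')\ge w(S)$, which is (5).

Optimality also gives $w(S\cap U_j)\le v_j$ and $w(S\cap U_{j+1})\le v_{j+1}$. Adding these and using the stopping rule,

$$
2w(S\cap T')+w\big(S\cap(U_j\triangle U_{j+1})\big)\le3v_j-v_0+1\le3w(T')-w(S)+1.
$$

The right side equals $2w(S\cap T')+3w(T'\setminus S)-w(S\setminus T')+1$. This proves (6). ∎

### A.3 Proof of Theorem 1

Work on the event of Lemma 1. Put $E=C_1K\ge1$, and take $C_0$ large enough that $k\ge50E$. The empty set is admissible. If an admissible $T$ has $\tau_T=0$, then $\sigma=0$ and $\operatorname{supp}(x^*)\subseteq T$, so Step 1 almost surely returns $x^*$.

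Otherwise let $T'$ be the next support, and put $a=|S\setminus T'|$ and $b=|T'\setminus S|$. By (3),

$$
w(T'\setminus S)\le-0.095b+E,
$$

and each term on the left of (6) is at least $-0.105a-E$. Substituting in (6) gives $0.285b\le0.21a+6E$. Therefore

$$
b\le\tfrac34a+22E,\qquad m-|T'|=k+a-b\ge k-22E+\tfrac a4. \tag{10}
$$

In particular, $T'$ is admissible and $|T'|\le s+22E$.

By (5), $w(S\setminus T')\le E$. Applying (3) again,

$$
\beta\|x^*_{S\setminus T'}\|^2\le\frac{0.105a+2E}{0.995}\,\tau_T^2\le\Big(\frac a8+3E\Big)\tau_T^2.
$$

Take $x=x^*_{T'}$ in the definition of $\tau_{T'}$ and use (10):

$$
\tau_{T'}^2\le\frac{\sigma^2+3E\tau_T^2+(a/8)\tau_T^2}{k-22E+a/4}
\le\max\Big\{\frac{\sigma^2+3E\tau_T^2}{k-22E},\ \frac{\tau_T^2}{2}\Big\}.
$$

The first expression in the maximum is affine in $\tau_T^2$. Its slope is at most $1/2$, and its fixed point is $\tau_*^2=\sigma^2/(k-25E)$. It follows that

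$$
(\tau_{T'}^2-\tau_*^2)_+\le\tfrac12(\tau_T^2-\tau_*^2)_+.
$$

Since $\tau_\emptyset^2=(\sigma^2+\|x^*\|_\Sigma^2)/m$, the support $T_t$ used in iteration $t$ satisfies

$$
\tau_{T_t}^2\le\tau_*^2+2^{-t}\|x^*\|_\Sigma^2/m. \tag{11}
$$

Because $|T_t|\le s+22E$, the bracket in (4) is at most $m+\Delta$, where

$$
\Delta=C\big(s\sqrt{K/k}+\sqrt{sK}+K\big).
$$

For large $C_0$ we have $\Delta\le m$. Hence

$$
\|x^t-x^*\|_\Sigma^2\le2^{1-t}\|x^*\|_\Sigma^2+\sigma^2\,\frac{s+25E+\Delta}{k-25E},
$$

which implies (7).

If $\sigma=0$, then (11) gives $\alpha\|x^*_{S\setminus T_t}\|^2\le2^{-t}\|x^*\|_\Sigma^2$. For the stated $t$, this forces $\operatorname{supp}(x^*)\subseteq T_t$.

It remains to count projections. If Step 3 has not stopped before index $j$, then $v_j-v_0+1\ge2^j$. On the other hand, (3) gives

$$
v_j-v_0\le w(U_j\cap U_{j+1})-w(S)\le0.105s+2E\le m-1.
$$

Thus $j\le\log_2m$, and the step uses $j+3$ projections. ∎

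### A.4 Proof of Lemma 3

Let $X_t$ be simple random walk on $\mathbb Z^2$, with range $R_t=\{X_0,\dots,X_t\}$. Here and below we use four classical facts.

- **(R1)** $\mathbb E|R_t|\sim\pi t/\log t$, and $|R_t|/\mathbb E|R_t|\to1$ in probability (Dvoretzky and Erdős, 1951).
- **(R2)** $\Pr(v\notin R_t)\le C\log(2+\|v-X_0\|)/\log t$ for $t\ge2$.
- **(R3)** If $F$ is finite and nonempty and $X_0$ lies in the infinite component of $\mathbb Z^2\setminus F$, then $\log t\cdot\Pr(R_t\cap F=\emptyset)$ has a positive finite limit (Spitzer, 1976, §16).
- **(R4)** Two independent walks from the same point satisfy $|R_t\cap R_t'|=o(t/\log t)$ in probability (Le Gall, 1986).

For (R2), take $X_0=0$ and let $G_t(v)$ be the expected number of visits to $v$ by time $t$. Then $G_t(v)\le\Pr(v\in R_t)G_t(0)$. The local limit theorem gives $G_t(0)\ge c\log t$ and $G_t(0)-G_t(v)\le C\log(2+\|v\|)$; see Lawler and Limic (2010).

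Put $n=\lceil s\log s/\pi\rceil$. By (R1), w.h.p. the walk finds its $s$-th vertex between times $n/2$ and $2n$. Since $N/\sqrt n\to\infty$, w.h.p. it stays away from the boundary of the grid until time $2n$. We may therefore work on $\mathbb Z^2$, using dyadic squares of side $2^j$ for $1\le j\le J=\log_2N=O(\log s)$. Note that

$$
\operatorname{mix}(T\cup T')\le\operatorname{mix}(T)+\operatorname{mix}(T'),\qquad \operatorname{mix}(T)\le J|T|. \tag{12}
$$

Let $\ell=\lceil\sqrt s\rceil$. We first show that, from any starting point,

$$
\mathbb E\operatorname{mix}(R_\ell)\le C\ell/\log^2\ell. \tag{13}
$$

Put $\ell'=\lfloor\sqrt\ell\rfloor$ and $j_0=\lceil2\log_2\log\ell\rceil$, and fix $j\le j_0$. By (R2), a walk inside a square of side $2^j$ misses a given vertex of that square for $\ell'$ steps with probability at most $\eta_j=Cj/\log\ell\le1/2$.

Let $N_j$ be the number of squares of this size hit by time $\ell$. Applying the strong Markov property at their first hitting times gives $4^j\,\mathbb EN_j/2\le\mathbb E|R_{2\ell}|$. Thus

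$$
\mathbb EN_j\le C4^{-j}\ell/\log\ell.
$$

After a square is first hit, divide time into phases. A phase ends when the number of unvisited vertices in the square has dropped to at most half its value at the start of the phase. Each phase starts inside the square, and at most $2j$ phases cover it. By Markov's inequality, a phase lasts more than $\ell'$ steps with conditional probability at most $2\eta_j$.

The square is therefore covered within $2j\ell'$ steps of its first hit, except with conditional probability $4j\eta_j$. At most $2j\ell'$ squares are first hit during the last $2j\ell'$ steps. So the expected number of mixed squares at level $j$ is at most

$$
Cj^24^{-j}\ell/\log^2\ell+2j\ell'.
$$

Each level above $j_0$ has at most $N_{j_0}$ mixed squares, and $\mathbb EN_{j_0}\le C\ell/\log^5\ell$. Summing over levels proves (13).

Now split the walk into $\lceil2n/\ell\rceil$ blocks of $\ell$ steps. Given the past, the mixed-square count of a block has mean bounded by (13), and it never exceeds $J(\ell+1)$. The conditional means sum to $O(s/\log s)$. The sum of the conditionally centered counts has variance $O(n\ell J^2)=o(s^2/\log^2s)$. By Chebyshev's inequality, the counts sum to $O(s/\log s)$ w.h.p. Since $S$ is a union of complete blocks and one partial block, (12) finishes the proof. ∎

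**Remark.** Describing the range by its boundary at all scales is the idea of Benjamini et al. (2010). Lemma 3 is a high-probability quadtree form of their entropy bound.

### A.5 Proof of Theorem 2

Extra observations can be ignored, so assume $m=s+k$.

**Step 1: the support contains many independent binary choices.** Let $F$ be the six lattice points adjacent to $(1,0)$ or $(0,1)$. Call an even time $t\in[n/8,n/4]$ a *free corner* if

- $X_{t+2}-X_t=(1,1)$, and
- during $[0,2n]$, the walk visits $X_t+F$ only at times $t$ and $t+2$.

By parity, this property depends only on the positions at even times.

Let $\psi(u)$ be the probability that a walk from the origin avoids $F$ at times $1,\dots,u$. Conditioning on its first step and using (R3) gives $\psi(u)\sim c_F/\log u$ with $c_F>0$. The set $F$ is invariant under $v\mapsto(1,1)-v$. By time reversal, $t$ is a free corner with probability

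$$
\tfrac18\psi(t)\psi(2n-t-2)\sim\frac{c_F^2}{8\log^2n}.
$$

The number $Y$ of free corners thus has mean of order $n/\log^2n$.

Suppose two times are at least $n/\log^3n$ apart. Keep the avoidance conditions only for $u=\lfloor n/(3\log^3n)\rfloor$ steps before and after each corner. These windows use disjoint increments, so both times are free with probability at most $\psi(u)^4/64$. This is asymptotic to the product of the two individual probabilities. Closer pairs contribute $O(\mathbb EY\cdot n/\log^3n)=o((\mathbb EY)^2)$ to $\mathbb EY^2$. Chebyshev's inequality now shows that w.h.p. there are at least

$$
q=\lfloor c_1s/\log s\rfloor
$$

free corners, for an absolute constant $c_1>0$.

At a free corner, $X_{t+1}$ is one of the two *candidates* $X_t+(1,0)$ and $X_t+(0,1)$. Neither is visited at any other time up to $2n$, and different corners have disjoint candidates.

Reveal the walk up to time $2n$, except for these choices at the first $q$ free corners. Given the revealed data, the choices form a uniform vector $\theta\in\{0,1\}^q$. They do not affect the time at which the $s$-th vertex is found. Hence, w.h.p., $S$ consists of a known set $S_0$ of size $s-q$ and one vertex from each of $q$ known pairs.

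Choose the constant in the theorem so that $k\le q/50$, and define $v$ by

$$
qv=\sigma^2e^{q/(10k)}\ge100\sigma^2.
$$

Put independent $\mathcal N(0,v)$ values on the selected candidates, and call the resulting vector $\zeta\in\mathbb R^{2q}$. Put $x_0\sim\mathcal N(0,v_0I)$ on $S_0$, where $v_0$ will be taken large. Thus $y=A_0x_0+A_1\zeta+\epsilon$.

**Step 2: the choices cannot be decoded.** Projecting onto the orthogonal complement of the range of $A_0$ gives

$$
y'=A'\zeta+\epsilon'\in\mathbb R^{m'},\qquad m'=q+k,
$$

where $A'$ is standard Gaussian. We claim that any possibly randomized estimator based on $(A,y')$ satisfies

$$
\|\hat\zeta-\zeta\|^2\ge cqv\quad\text{w.h.p.} \tag{14}
$$

Let $A'_\theta$ consist of the selected columns. Given $(A,\theta)$, the vector $y'$ has a Gaussian density $f_\theta$ with covariance $\Gamma=vA'_\theta A_\theta'^\top+\sigma^2I$, and

$$
\det\Gamma\ge\sigma^{2k}v^q\det(A_\theta'^\top A'_\theta).
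$$

The last determinant is a product of independent $\chi^2_{k+1},\dots,\chi^2_{k+q}$ variables. Since $\log\chi_j^2$ has mean $\log j+O(1/j)$ and variance $O(1/j)$, it is at least $(q/e)^qe^{-o(q)}$ w.h.p. Also $y'^\top\Gamma^{-1}y'=m'+o(q)$ w.h.p. Consequently, w.h.p.,

$$
f_\theta(y')\le(2\pi e)^{-m'/2}\sigma^{-k}(qv)^{-q/2}e^{q/2+o(q)},\qquad \|y'\|^2\le1.02\,m'qv. \tag{15}
$$

The second bound uses that $\|y'\|^2$ has the law of $(\|\zeta\|^2+\sigma^2)\chi^2_{m'}$.

The ball in (15) has volume at most $(2\pi e\cdot1.02\,qv)^{m'/2}$. At most $e^{0.032q}$ binary vectors lie within Hamming distance $q/200$ of any guess $\hat\theta$. Sum over these vectors and integrate over the ball. The probability that (15) holds and $\hat\theta$ makes at most $q/200$ errors is then at most

$$
2^{-q}\,e^{0.032q}\,1.02^{m'/2}\,(qv/\sigma^2)^{k/2}\,e^{q/2+o(q)}\le e^{-0.09q+o(q)}.
$$

Given $\hat\zeta$, guess in each pair the candidate with the larger estimated magnitude. A wrong guess contributes at least half the square of the true nonzero value to $\|\hat\zeta-\zeta\|^2$. The smallest $\lceil q/200\rceil$ of those squares sum to at least $cqv$ w.h.p. This proves (14).

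**Step 3: the error spreads to $S_0$.** Let $M=A_0^+A_1$ and $W=A_0^\top A_0$. Then $M=W^{-1/2}Z$, where $Z$ is an $(s-q)\times2q$ standard Gaussian matrix independent of $W$. By (W), given $Z$, the matrix $(M^\top M)^{-1}$ is Wishart with $3q+k$ degrees of freedom and scale $(Z^\top Z)^{-1}$. Therefore

$$
\sigma_{\min}(M)^2\ge cs/q\quad\text{w.h.p.}
$$

Reveal $A_0^+\epsilon$ as well. Given $A$, it is independent of $(y',\zeta)$. The remaining part of the observation is $\tilde y=x_0+M\zeta$. As $v_0\to\infty$, replacing $\tilde y$ by $x_0$ changes the joint law of the data and $\zeta$ by a vanishing amount in total variation. For large enough $v_0$, (14) therefore holds for estimators that use all the data.

Given any estimate $\hat x_0$ of $x_0$, apply (14) to $\hat\zeta=M^+(\tilde y-\hat x_0)$. Since $\hat\zeta-\zeta=M^+(x_0-\hat x_0)$, w.h.p.

$$
\|\hat x_0-x_0\|^2\ge\sigma_{\min}(M)^2\|\hat\zeta-\zeta\|^2\ge c\,\frac sq\,\sigma^2e^{q/(10k)}.
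$$

Substituting the value of $q$ proves the theorem. ∎

### A.6 Proof of Theorem 3

The statistical dimension of a closed convex cone $\mathcal C$ is $\operatorname{sdim}(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}g\|^2$, where $g$ is standard Gaussian. We use Theorem II of Amelunxen et al. (2014). It states that if $\mathcal C$ is the closed descent cone at $x^*$ of a convex function on $\mathbb R^d$, and

$$
m\le\operatorname{sdim}(\mathcal C)-\sqrt{8d\log(4/\eta)},
$$

then $x^*$ is the unique minimizer given $m$ Gaussian observations with probability at most $\eta$.

Fix an integer $J>2/\varepsilon$. Draw independent copies $S_1,\dots,S_{J^2}$ of $S$ and an independent standard Gaussian $g\in\mathbb R^p$. Let $S_i^\circ$ be the part of $S_i$ that lies neither in $S$ nor in another copy. By (R1) and (R4), $|S_i^\circ|=s-o(s)$. Here and below, error terms are in probability.

Define $x^{(i)}$ to equal $g$ on $S_i^\circ$, fresh standard Gaussians on $S_i\setminus S_i^\circ$, and zero elsewhere. Then $x^*,x^{(1)},\dots,x^{(J^2)}$ are independent benchmark signals. By exchangeability, with probability at least $1-1/J$ there are $J$ copies with $\Omega(x^{(i)})\le\Omega(x^*)$. Let $\bar x$ be their average. The law of large numbers, applied to each of the finitely many possible choices, gives

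$$
\langle g,\bar x\rangle=s+o(s),\qquad \|\bar x\|^2=s/J+o(s),\qquad \|\bar x_S\|^2=o(s).
$$

Restrict $\Omega$ to the coordinates in $S\cup\bigcup_iS_i$, and let $\mathcal C$ be its closed descent cone at $x^*$. This cone does not depend on $g$. By convexity, it contains $\bar x-x^*$.

Almost surely, $\mathcal C$ also contains a hyperplane $u^\perp$ of $\mathbb R^S$, where the unit vector $u\in\mathbb R^S$ depends only on $(S,x^*)$. To see this, note that $\Omega|_{\mathbb R^S}$ is almost surely differentiable at $x^*$. If the gradient is nonzero, take its direction as $u$. If it is zero, then $x^*$ belongs to the convex set of minimizers of this restriction. The boundary of that set has measure zero, so $x^*$ is almost surely interior and any $u$ works.

It follows that $\mathcal C$ contains

$$
f=\bar x-x^*+(I-uu^\top)(g_S+x^*)=\bar x+(I-uu^\top)g_S-\langle u,x^*\rangle u.
$$

The last two terms are orthogonal, and each has squared norm at most $s+o(s)$. Since $\langle g,u\rangle$ is standard Gaussian,

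$$
\langle g,f\rangle=2s+o(s),\qquad \|f\|^2\le(2+1/J)s+o(s).
$$

With probability at least $1-1/J-o(1)$, we therefore have

$$
\|\Pi_{\mathcal C}g\|^2\ge\frac{\langle g,f\rangle^2}{\|f\|^2}\ge(2-1/J)s.
$$

Given $\mathcal C$, the function $\|\Pi_{\mathcal C}g\|$ is 1-Lipschitz, so its variance is at most one. Hence $\operatorname{sdim}(\mathcal C)\ge(2-2/J)s$ with probability at least $1-1/J-o(1)$.

The restricted problem has dimension at most $(J^2+1)s$. By the cited theorem, it succeeds with probability at most $1/J+o(1)$ when $m\le(2-\varepsilon)s$. Failure of the restricted problem implies failure of the full problem. Letting $J\to\infty$ completes the proof. ∎
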